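# Dimension Limits of Transfer Learning with Distance Covariance for Random Forest: Exact Exponents and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Paul (2025) correct a source predictor by fitting a centered random forest (CRF) to its target residuals, with split probabilities proportional to sample distance covariances. Their error bound is informative only when the number of features $d$ is at most logarithmic in the target sample size $n$. We determine how far the method extends. For every fixed sparse Lipschitz difference whose features distance covariance can detect, the residual CRF has a polynomial rate if and only if $d=O(n)$, and is consistent if and only if $d=o(n\log n)$. We give its exact exponent, which agrees with that of Li and Paul when $d=o(n)$. Pooling the leaves of the same trees, as in a kernel random forest, moves the two thresholds to $n^2/\log n$ and $n^2\log n$. We find the exact exponent of the pooled forest for $d=o(n^2/\log n)$. It is always at least four fifths of the fixed-dimension exponent, and it is attained by trees whose depth can be polynomial in $n$. The lower bounds cover all depths and hold even with a perfect source predictor. In fixed dimension we also obtain the exact dependence on the source sample size.

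**Keywords:** Transfer learning, random forest, distance covariance, soft feature screening, lower bounds.

## 1. Introduction

Random forests (Breiman, 2001) are often applied to data with many irrelevant features. A common remedy is to score each feature and sample split directions with probabilities determined by the scores (Amaratunga et al., 2008). This is soft screening: it needs no threshold and discards no feature outright.

Li and Paul (2025) brought soft screening to transfer learning. They assume that the source and target regression functions differ through only $l$ of the $d$ features. They fit a centered random forest (CRF) to the target residuals of a source forest, and score the features by their distance covariance (Székely et al., 2007) with the residual. The exponent in their rate depends on $l$ rather than $d$. However, their Theorem 3.8 contains a factor $8^d$, and their concentration bounds for the weights need $d=o(\sqrt n)$. Hard screening by distance covariance, in contrast, tolerates exponentially many features (Li et al., 2012). This leaves open how many features soft screening can handle.

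The known sharp rates for centered forests concern a fixed number of splittable features. Klusowski (2021) improved the upper bound of Biau (2012) and showed that the resulting exponent is tight for linear functions. Scornet (2016) studied the kernel random forest (KeRF), which pools the leaves of all trees before averaging. Iakovidis and Arcozzi (2024) improved its rate and studied its kernel by Fourier analysis. Arnould et al. (2023) showed that empty leaves make a deep CRF inconsistent, while the KeRF can remain consistent. In growing dimension, Klusowski and Tian (2024) gave sufficient conditions for consistency of CART forests with uniform feature sampling. Mei et al. (2024) expressed the variance of a forest through the splits shared by two trees, and observed that noise features can reduce it. These works do not treat estimated weights that spread over a growing set of irrelevant features.

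Our starting point is that each irrelevant feature receives a score of order $1/n$. The irrelevant features therefore take most of the splits once $d\gg n$. The cost of these splits depends on how the trees are aggregated, as the following table shows for optimally chosen depth.

| Residual forest | Polynomial rate if and only if | Consistent if and only if |
|---|---|---|
| CRF | $d=O(n)$ | $d=o(n\log n)$ |
| KeRF | $d=O(n^2/\log n)$ | $d=o(n^2\log n)$ |

The CRF fails because its leaves become empty before the relevant features have been split often enough. The KeRF is unaffected by empty leaves, and it fails only when the irrelevant features concentrate its weight on a few observations. We also compute exact exponents for both forests. To our knowledge, these are the first matching upper and lower bounds for forests with estimated feature weights in growing dimension.

Several ideas in the proofs come from earlier work. The bias upper bound and the formula for the overlap of two leaves are from Klusowski (2021). The overlap functional in Lemma 6.3 also appears in Mei et al. (2024). Concentration of weight is the freezing phenomenon of the random energy model (Derrida, 1981). Zavatone-Veth and Pehlevan (2024) and Biroli and Mézard (2024) connected that model to kernel smoothing when $n$ is exponential in $d$. We borrow fractional moments and integration by parts from spin glass theory (Talagrand, 2003).

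## 2. Transfer learning with random forest in growing dimension

In the target domain, $\mathbf X$ is uniform on $[0,1]^d$ and $Y=f_t(\mathbf X)+\epsilon$. The error is independent of $\mathbf X$, with mean zero and variance $\sigma^2\in(0,\infty)$. We observe $n_t=2n$ independent pairs.

Let $f_s$ be the source regression function. Let $\hat f_s$ be any predictor computed from an independent source sample $D_s$ of size $n_s$. Put
$$R=f_t-f_s,\qquad \delta=f_s-\hat f_s .$$
We write $\|\cdot\|$ for the $L^2$ norm and $\log$ for the natural logarithm. Limits are taken as $n\to\infty$, and $d$, $f_s$ and $n_s$ may depend on $n$.

**Assumption 2.1.** The function $R$ is a Lipschitz function of the first $l\ge1$ features. The number $l$, the function $R$ and the law of $\epsilon$ do not depend on $n$. The squared distance covariances $\omega_j=\mathcal V^2(X_j,R(\mathbf X)+\epsilon)$ are positive for $j\le l$.

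**Assumption 2.2.** $\|\delta\|\log n\to0$ in probability.

Both assumptions hold throughout, and $\delta=0$ is allowed. We call the first $l$ features *active* and the others *null*. Set
$$\Omega=\sum_{j\le l}\omega_j,\qquad \omega_{\min}=\min_{j\le l}\omega_j,\qquad \theta=\omega_{\min}/\Omega .$$
The letters $c,C$ denote positive constants that do not depend on $n$, $d$ or the depth.

### 2.1. Review of centered and kernel random forests

A centered tree with weights $(p_1,\dots,p_d)$ selects feature $j$ with probability $p_j$, independently at each node. It halves the node along that feature and stops at depth $m$. Let $A(\mathbf x)$ be the leaf containing $\mathbf x$, and let $\mathbb E_\Theta$ denote the average over trees. For data $(\mathbf X_i,Z_i)_{i\le n}$, the CRF and the KeRF are
$$
\hat R^{C}_m(\mathbf x)=\mathbb E_\Theta\frac{\sum_iZ_i\mathbf 1\{\mathbf X_i\in A(\mathbf x)\}}{\sum_i\mathbf 1\{\mathbf X_i\in A(\mathbf x)\}},\qquad
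\hat R^{K}_m(\mathbf x)=\frac{\mathbb E_\Theta\sum_iZ_i\mathbf 1\{\mathbf X_i\in A(\mathbf x)\}}{\mathbb E_\Theta\sum_i\mathbf 1\{\mathbf X_i\in A(\mathbf x)\}},
$$
with $0/0=0$. Like Li and Paul, we work with infinite forests.

### 2.2. The transfer learning method

The procedure has three steps.

1. Form the residuals $Z=Y-\hat f_s(\mathbf X)$, and divide them into a screening half and a fitting half, each of size $n$.
2. On the screening half, compute the squared sample distance covariance $\hat\omega_j$ between feature $j$ and $Z$. Set $p_j=\hat\omega_j/\sum_k\hat\omega_k$, or $p_j=1/d$ if the sum vanishes.
3. Fit a forest $\hat R_m$ with these weights to the fitting half, and predict with $\hat f_s+\hat R_m$.

With CRFs in both domains, this is Algorithm 2 of Li and Paul with the weights of their Theorem 3.8. The score $\hat\omega_j$ may be either the V-statistic of Székely et al. (2007) or the positive part of the unbiased estimator used by Huo and Székely (2016).

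Let $\mathrm{MSE}_m$ be the expectation of $\|\hat f_s+\hat R_m-f_t\|^2$ given $D_s$ and the screening half. Let $\mathcal R_m$ be the conditional expectation of $\|\hat R_m-R\|^2$ when the same weights are used but the fitted responses are $Z_i^0=R(\mathbf X_i)+\epsilon_i$. We call $\mathcal R_m$ the *calibration risk*. Superscripts indicate the forest, and
$$\mathcal R^C=\inf_{m\ge0}\mathcal R^C_m,\qquad \mathcal R^K=\inf_{m\ge0}\mathcal R^K_m .$$
A lower bound on these quantities covers every depth chosen from $D_s$, the screening half and knowledge of $R$.

## 3. Theoretical results

We first separate the source error from the calibration risk. In the bound of Li and Paul, the source error is multiplied by the number of leaves of the residual trees. That factor can be removed.

**Proposition 3.1.** *For both forests, all weights and all depths,*
$$\bigl|\mathrm{MSE}_m^{1/2}-\mathcal R_m^{1/2}\bigr|\le2\|\delta\| .$$

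Our bounds on the calibration risk involve the weights through
$$\alpha=\sum_{j\le l}p_j,\qquad p_{\min}=\min_{j\le l}p_j,\qquad p_*=\max_{j>l}p_j,\qquad S=\sum_{j>l}p_j^2 .$$
The next theorem controls these quantities with no restriction on $d$.

**Theorem 3.2.** *There is a constant $\kappa>0$ such that*
$$p_j=(1+o_P(1))\,\frac{\omega_j}{\Omega+\kappa d/n},\qquad j\le l. \tag{1}$$
*For the V-statistic, $\kappa$ equals $\kappa_0=\frac13\mathbb E|Z_1^0-Z_2^0|$. Moreover, for some deterministic $\eta_n=o(1/\log n)$, with probability tending to one,*
$$p_*\le C\alpha\Bigl(\eta_n+\frac{\log(ed)}n\Bigr),\qquad S\le C\alpha^2\Bigl(\eta_n^2+\frac d{n^2}\Bigr). \tag{2}$$

Suppose $d/n\to\gamma\in[0,\infty]$. Then the active mass $\alpha$ tends to $\alpha_\gamma=\Omega/(\Omega+\kappa\gamma)$. For $1\le s\le2$, define
$$
a=-\frac2{\alpha_\gamma}\log\Bigl(1-\frac{\theta\alpha_\gamma}2\Bigr),\qquad
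b_s=\frac s{\alpha_\gamma}\log\bigl(1+(2^{1-1/s}-1)\alpha_\gamma\bigr).
$$
When $\gamma=\infty$ we use the limits $a=\theta$ and $b_s=s(2^{1-1/s}-1)$. Per expected active split, $a$ is the rate at which the squared bias decays, and $b_2$ is the rate at which the variance of the CRF grows.

For $k\in\{0,1,\dots\}^d$, let $\Pi_k$ average a function over dyadic boxes with sides $2^{-k_1},\dots,2^{-k_d}$. Our first main result describes the CRF in every regime.

**Theorem 3.3.** *Let $\tau_n=n\log_2n/(\kappa d)$.*

*(i) If $d/n\to\gamma<\infty$, then $\mathcal R^C=n^{-\rho_C+o_P(1)}$, where*
$$\rho_C=\min\Bigl\{\frac a{a+b_2},\ \frac{a\,\alpha_\gamma}{\log2}\Bigr\}.$$

*(ii) If $d/n\to\infty$ and $\tau_n\to\infty$, then $\mathcal R^C=\exp\{-(1+o_P(1))\,\omega_{\min}\tau_n\}$.*

*(iii) If $\tau_n\to\tau<\infty$, then $\mathcal R^C\to\|R-\mathbb E\,\Pi_JR\|^2$ in probability. Here $J_j$, $j\le l$, are independent Poisson variables with means $\tau\omega_j$, and $J_j=0$ for $j>l$. The limit is positive, and it equals $\operatorname{Var}R(\mathbf X)$ when $\tau=0$.*

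For $\gamma=0$ we obtain $\rho_C=r(\theta)$, where
$$r(p)=\frac{2\log_2(1-p/2)}{2\log_2(1-p/2)-1}.$$
Corollary 3.9 of Li and Paul has target exponent $r(p)$ for a number $p$ just below $\theta$. Thus their exponent remains valid for all $d=o(n)$, and no function satisfying Assumption 2.1 admits an exponent above $r(\theta)$.

For large $\gamma$, the second term in $\rho_C$ is the smaller one, and the optimal depth is $(1+o(1))\log_2n$. In that phase, shallow trees no longer help, because the null splits already regularize the forest.

With uniform weights, Lemmas 6.1 and 6.3 show that the CRF is consistent exactly when $d=o(\log n)$. Distance covariance therefore enlarges the admissible dimension by a factor of $n$.

We can also determine the role of the source sample in the original setting.

**Corollary 3.4.** *Fix $d>l$ and a Lipschitz function $f_s$ that depends on at least one null feature. Suppose the source data have uniform design and independent centered noise of fixed finite variance, with $n_s=n^{\lambda+o(1)}$ for some $\lambda>0$. Put $r_s=r(1/d)$, and let $\hat f_s$ be the uniformly weighted CRF with $n_s^{1-r_s+o(1)}$ leaves. Then*
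$$\inf_m\mathrm{MSE}^C_m=n^{-\min\{r(\theta),\,\lambda r_s\}+o_P(1)} .$$

The source forest here is the one used by Li and Paul. Their bound gives, at best, the exponent $r(\theta)\min\{1,\lambda r_s\}$, which reaches $r(\theta)$ at $\lambda=1/r_s$. The corollary shows that the necessary and sufficient condition is $\lambda\ge r(\theta)/r_s$.

Our second main result shows how much further the same trees and weights go when the leaves are pooled.

**Theorem 3.5.** *Let $\nu_n=n\sqrt{(\log n)/d}$.*

*(i) If $d/n\to\gamma\in[0,\infty]$ and $d=o(n^2/\log n)$, then $\mathcal R^K=n^{-\rho_K+o_P(1)}$, where*
$$\rho_K=\max_{1\le s\le2}\frac{(s-1)a}{a+b_s}.$$
*This rate is attained at depth $m=\lfloor\rho_K\log n/(a\alpha)\rfloor$.*

*(ii) For every sequence $d$, with probability tending to one,*
$$\mathcal R^K\le C\exp\{-c\min(\nu_n,\log n)\}.$$

*(iii) If $d\ge n^2/\log^2n$, then with probability tending to one, $\mathcal R^K\ge c\exp(-C\nu_n)$.*

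Passing to subsequences, Theorems 3.3 and 3.5 give the table in Section 1. There, consistency means that the optimal calibration risk tends to zero in probability. A polynomial rate means that it is at most $n^{-c}$ with probability tending to one, for some $c>0$.

The KeRF loses little of the fixed-dimension exponent:
$$\rho_K\ge\tfrac45\,r(\theta)\quad\text{for every }\gamma\in[0,\infty].$$
Indeed, $a\ge\theta$ and $b_2\le2(\sqrt2-1)$ give $1/\rho_K\le1+0.83/\theta$. The logarithmic mean dominates the geometric mean, so
$$\frac{\theta}{-2\log(1-\theta/2)}\ge\sqrt{1-\theta/2}\ge1-0.3\,\theta.$$
Hence $1/r(\theta)\ge0.79+0.69/\theta\ge\frac45(1+0.83/\theta)$.

As an example, take $R(\mathbf x)=x_1$. Then $\theta=1$, and the maximum defining $\rho_K$ is attained at $s=2$.

| $\kappa\gamma/\Omega$ | 0 | 1 | 3 | 9 | $\infty$ |
|---|---|---|---|---|---|
| CRF exponent | 0.667 | 0.604 | 0.385 | 0.148 | 0 |
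| KeRF exponent | 0.667 | 0.604 | 0.575 | 0.558 | 0.547 |

With $d=\lfloor n^{3/2}\rfloor$, the residual CRF is asymptotically no better than a constant at any depth. The KeRF converges at rate $n^{-1/(2\sqrt2-1)+o(1)}$, using trees of depth of order $\sqrt n\log n$. Almost all leaves of such trees are empty, so sampling them is impractical. Formula (3) below computes each kernel value exactly in $O(dm^2)$ arithmetic operations.

## 4. Takeaways for standard random forest

Algorithms 3 and 4 of Li and Paul use the weights to draw candidate features for Breiman's forest. Theorem 3.2 limits this version too, whatever the split criterion.

**Proposition 4.1.** *Consider an infinite residual forest $\hat R$ of depth at most $m\ge1$. At each node, $q$ candidates are drawn successively without replacement, with probabilities proportional to $p_j$. The node is split along one of them by an arbitrary rule. Suppose all leaf values are bounded in absolute value by $M$. If $qmn/d\to0$, then with probability tending to one,*
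$$\|\hat f_s+\hat R-f_t\|\ge\sqrt{\operatorname{Var}R(\mathbf X)}-\|\delta\|-CM\frac{qmn}d .$$

For bounded residuals, depth $O(\log n)$ and the usual choice $q=\lceil\sqrt d\rceil$, the residual forest is thus asymptotically no better than a constant when $d\gg n^2\log^2n$. We do not prove a matching upper bound for this version.

## 5. Conclusion

We have determined the dimension limits of distance covariance weighting for centered trees. Averaging the trees is consistent below $d\asymp n\log n$, and pooling their leaves is consistent below $d\asymp n^2\log n$. These limits come from making the weights proportional to the scores. By (1) and (2), the scores still rank every active feature above every null feature whenever $\log d=o(n)$. Two questions remain open: the exact constant multiplying $\nu_n$ in Theorem 3.5(ii) and (iii), and the sharp threshold for data-driven splits.

## 6. Proof of theoretical results

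Besides Hoeffding's inequality, we use two standard facts.

- **Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). If $F$ is a function of independent observations and $F_i$ does not depend on observation $i$, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.
- **Inequality of von Bahr and Esseen (1965).** For independent centered variables $Y_i$ and $1\le s\le2$, we have $\mathbb E|\sum_iY_i|^s\le2\sum_i\mathbb E|Y_i|^s$.

We also note that a law on $\{0,1,\dots\}$ with mean at most $y$ has an atom of mass at least $1/(4y+2)$, by Markov's inequality.

### 6.1. Additional lemmas

In this subsection the weights are fixed, with $\alpha>0$, and we put $\mu=m\alpha$.

Let $K=(K_1,\dots,K_d)$ count the splits along each feature on the path to $\mathbf x$. It is multinomial with parameters $m$ and $(p_j)$, for every $\mathbf x$. Put $L=\sum_{j\le l}K_j$, and let $K',L'$ be independent copies.

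Let $N_j(\mathbf x,\mathbf x')$ be the number of leading binary digits shared by $x_j$ and $x'_j$. For uniform $\mathbf x'$, these variables are independent, with $\mathbb P(N_j\ge r)=2^{-r}$. The leaf of $\mathbf x$ is $A_K=\{\mathbf x':N\ge K\}$, where the inequality is coordinatewise. In particular,
$$\mathbb P_K(K\le N)=m!\times\text{the coefficient of }z^m\text{ in }\prod_{j=1}^d\sum_{r\le N_j}\frac{(p_jz)^r}{r!}. \tag{3}$$

The tensor Haar system gives mutually orthogonal projections $\Delta_k$ with $\Pi_k=\sum_{k'\le k}\Delta_{k'}$. Hence
$$T:=\mathbb E\,\Pi_K=\sum_k\lambda_k\Delta_k,\qquad\lambda_k=\mathbb P(K\ge k).$$
Define $B_m=\|R-TR\|^2=\sum_k(1-\lambda_k)^2\|\Delta_kR\|^2$. It is nonincreasing in $m$.

**Lemma 6.1.** *We have $c(1+\mu)^{-2}(1-p_{\min}/2)^{2m}\le B_m\le C(1-p_{\min}/2)^{2m}$.*

*Proof.* The upper bound follows from $|R-\Pi_KR|\le C\sum_{j\le l}2^{-K_j}$ and $\mathbb E2^{-K_j}=(1-p_j/2)^m$.

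For the lower bound, take $j\le l$ with $p_j=p_{\min}$, and put $t_r=\sum_{k:k_j>r}\|\Delta_kR\|^2$. This is the squared error of averaging $R$ over dyadic intervals of length $2^{-r}$ in coordinate $j$ alone. Almost everywhere differentiability and dominated convergence give $4^rt_r\to\|\partial_jR\|^2/12$. This limit is positive because $\omega_j>0$. Since $t_r$ is nonincreasing, $t_r\ge c4^{-r}$ for all $r$.

If $k_j>r$, then $1-\lambda_k\ge\mathbb P(K_j=r)$. Therefore
$$B_m\ge c\max_r\{2^{-r}\mathbb P(K_j=r)\}^2.$$
After division by $(1-p_j/2)^m$, the numbers in braces form a binomial law with mean at most $\mu$. Its largest atom is at least $1/(4\mu+2)$. ∎

**Lemma 6.2.** *Let $H=\sum_{j>l}\min(K_j,K'_j)$, $t\ge1$ and $\Lambda_t=1+(t-1)\alpha$. If $mp_*\le1$, then*
$$\mathbb E[t^{L+L'}2^H]\le\Lambda_t^{2m}e^{2m^2S}.$$

*Proof.* Let $I=\{j>l:K_j\ge1\}$. Then $H\le\sum_{j\in I}K_j'$, so
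$$\mathbb E[t^{L'}2^H\mid K]\le\Bigl(\Lambda_t+\sum_{j\in I}p_j\Bigr)^m\le\Lambda_t^m\exp\Bigl(m\sum_{j>l}p_jK_j\Bigr).$$
Multiplying by $t^L$ and averaging gives $\Lambda_t^m\{\Lambda_t+\sum_{j>l}p_j(e^{mp_j}-1)\}^m$. Now use $e^y-1\le2y$ on $[0,1]$. ∎

**Lemma 6.3.** *Let $\pi_m=1-(1-2^{-m})^n$ and $\Gamma_m=\mathbb E\,2^{\sum_j\min(K_j,K_j')}\le2^m$. Then*
$$\mathcal R^C_m=\|R-\pi_mTR\|^2+v_m,\qquad 0\le v_m\le C\Gamma_m/n,$$
*and $v_m\ge c\Gamma_m/n$ when $2^m\le2n$. Moreover,*
$$\max\{B_m,(1-\pi_m)^2\|R\|^2\}\le\|R-\pi_mTR\|^2\le B_m+C(1-\pi_m). \tag{4}$$

*Proof.* A leaf is nonempty with probability $\pi_m$. Given this event, its sample mean is unbiased for the average of $R$ on the leaf. So the forest has mean $\pi_mTR$, and $v_m$ is its integrated variance. The bounds (4) follow from $0\le\lambda_k\le1$.

Two leaves of $\mathbf x$ intersect in volume $2^{-\sum_j\max(K_j,K_j')}$, which has expectation $4^{-m}\Gamma_m$. Let $M_K$ count the points $\mathbf X_2,\dots,\mathbf X_n$ in $A_K$. It is binomial, and
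$$\mathbb E(1+M_K)^{-2}\le2\,\mathbb E\frac1{(1+M_K)(2+M_K)}\le\frac{2\cdot4^m}{n^2}.$$
Deleting observation 1 changes the prediction of a tree by
$$\mathbf 1\{\mathbf X_1\in A_K\}\frac{Z_1^0-\bar Z_K}{1+M_K}, \tag{5}$$
where $\bar Z_K$ is the prediction without that observation. Given the design, the numerator has bounded second moment. Expand the square of the $K$-average of (5) using $K'$, and apply Cauchy–Schwarz given $\mathbf X_1$. Its expectation is at most $C\Gamma_m/n^2$. The Efron–Stein inequality gives $v_m\le C\Gamma_m/n$.

The weight of observation 1 is $w_1=\mathbb E_K[\mathbf 1\{\mathbf X_1\in A_K\}/(1+M_K)]$. The function $(y,y')\mapsto1/(yy')$ is convex for positive arguments, so
$$v_m\ge n\sigma^2\,\mathbb Ew_1^2\ge\frac{n\sigma^24^{-m}\Gamma_m}{(1+n2^{-m})^2}.$$
This is at least $\sigma^2\Gamma_m/(9n)$ when $2^m\le2n$. ∎

The remaining lemmas concern the KeRF. Fix $\mathbf x$ and put
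$$\xi_i=2^m\,\mathbb P_K\{K\le N(\mathbf x,\mathbf X_i)\},\qquad w_i=\frac{\xi_i}{\sum_k\xi_k}.$$
The forest is $\sum_iw_iZ_i^0$. The $\xi_i$ are i.i.d., with $\mathbb E\xi_1=1$ and $\mathbb E\xi_1R(\mathbf X_1)=TR(\mathbf x)$.

Let $\varphi=\mathbb P(\sum_i\xi_i=0)$ and $U_m=n\mathbb Ew_1^2+\varphi$. Neither depends on $\mathbf x$. The noise contributes $n\sigma^2\mathbb Ew_1^2$ to the risk, and the event $\sum_i\xi_i=0$ contributes $\varphi\|R\|^2$. Hence
$$\mathcal R^K_m\ge cU_m. \tag{6}$$
Finally, define
$$\Phi_m(\alpha)=\min_{1\le s\le2}n^{1-s}\{1+(2^{1-1/s}-1)\alpha\}^{sm}.$$

**Lemma 6.4.** *If $mp_*\le1$, then $\bigl(\sqrt{\mathcal R_m^K}-\sqrt{B_m}\bigr)^2\le C\Phi_m(\alpha)e^{2m^2S}$.*

*Proof.* Fix $s\in[1,2]$ and put $t=2^{1-1/s}$. Apply Minkowski's inequality in the active coordinates of $\mathbf X_1$, holding the null coordinates fixed. The conditional $L^s$ norm of $\xi_1$ is at most
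$$\Xi=\mathbb E_K\bigl[2^{m-L/s}\mathbf 1\{K_j\le N_j\text{ for all }j>l\}\bigr].$$
Since $\sum_{j>l}\max(K_j,K'_j)=2m-L-L'-H$, we have $\mathbb E\Xi^2=\mathbb E[t^{L+L'}2^H]$. Lemma 6.2 gives
$$\mathbb E\xi_1^s\le(\mathbb E\Xi^2)^{s/2}\le\Lambda_t^{sm}e^{2m^2S}.$$

Given the design, the mean squared distance of the forest from $TR(\mathbf x)$ is
$$\Bigl(\sum_iw_iR(\mathbf X_i)-TR(\mathbf x)\Bigr)^2+\sigma^2\sum_iw_i^2 .$$
This is bounded by a constant. Consequently, when $\sum_i\xi_i\ge n/2$, it is at most
$$C\Bigl|\frac1n\sum_i\xi_i\{R(\mathbf X_i)-TR(\mathbf x)\}\Bigr|^s+\sigma^2\sum_i(2\xi_i/n)^s .$$
By the von Bahr–Esseen inequality, both the expectation of this expression and $\mathbb P(\sum_i\xi_i<n/2)$ are at most $Cn^{1-s}\mathbb E\xi_1^s$. Integrate over $\mathbf x$, minimize over $s$, and apply the triangle inequality. ∎

For the lower bounds we separate active and null splits. Write $N=N(\mathbf x,\mathbf X_1)$ and define
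$$F_r=\mathbb P_K(K_j\le N_j\text{ for all }j\le l\mid L=r),\qquad W=\sum_{j>l}p_j\mathbf 1\{N_j\ge1\}.$$
The conditional law in $F_r$ is multinomial with $r$ trials and probabilities $p_j/\alpha$. Let $G_r$ be the sum of $p_{j_1}\cdots p_{j_r}$ over the sequences of null features that use each $j$ at most $N_j$ times. Then
$$\xi_1=2^m\sum_{r=0}^m\binom mr\alpha^rG_{m-r}F_r,\qquad (W-\sqrt{rS})\,G_r\le G_{r+1}\le WG_r. \tag{7}$$
The upper inequality holds because the last feature of a sequence must have $N_j\ge1$. The lower one holds because any unused such feature may be appended, and the used features have total weight at most $\sqrt{rS}$.

By Hoeffding's inequality, $W$ exceeds $(1-\alpha)/2+\sqrt{S\log n}$ with probability at most $n^{-2}$. The same bound holds for the corresponding lower deviation.

The next lemma shows that $\Phi$ is also a lower bound, and that this bound persists at all greater depths.

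**Lemma 6.5.** *Put $\zeta=\sqrt{S\log n}+1/n$ and $\tilde\alpha=\alpha/(1+2\zeta)$. Suppose $m_0\alpha=O(\log n)$. Then for large $n$ and all $m\ge m_0$,*
$$U_m\ge(\log n)^{-C}\,\Phi_{m_0}(\tilde\alpha).$$

*Proof.* Write $\succeq$ for an inequality up to a fixed power of $\log n$. Let $\beta$ be the probability mass function of $\mathrm{Bin}(m_0,\tilde\alpha)$.

*Step 1.* We show that for every $r_1\le m_0$ with $r_1=O(\log n)$,
$$U_m\succeq\min\{\beta(r_1),\ \beta(r_1)^22^{r_1}/n\}=:\Psi. \tag{8}$$
Let $\mathcal F$ be generated by $\mathbf X_2,\dots,\mathbf X_n$ and the null coordinates of $\mathbf X_1$. Put $\bar w=\mathbb E[w_1\mid\mathcal F]$, and consider the event
$$\mathcal G=\{W\le(1-\alpha)/2+\zeta,\ \ \bar w\ge1/(4n)\}.$$
Since $n\mathbb E\bar w=1-\varphi$, we have $n\mathbb E[\bar w\mathbf 1_{\mathcal G}]\ge3/4-\varphi-1/n$. So it suffices to prove that $\mathbb E[w_1^2\mid\mathcal F]\succeq\bar w\Psi$ on $\mathcal G$.

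Let $\Sigma=\sum_{i\ge2}\xi_i$. If $\Sigma=0$, then $w_1^2=w_1$ and the claim holds. Otherwise, (7) gives
$$\frac{w_1}{1-w_1}=\sum_rh_rF_r,\qquad h_r=\frac{2^m}\Sigma\binom mr\alpha^rG_{m-r}.$$
The $h_r$ are $\mathcal F$-measurable, and the $F_r$ are independent of $\mathcal F$. On $\mathcal G$ we have $2W\tilde\alpha/(1-\tilde\alpha)\le\alpha$. Together with (7) and $m\ge m_0$, this gives
$$h_{r+1}\ge2h_r\,\beta(r+1)/\beta(r),\qquad r<m_0. \tag{9}$$

We have $\mathbb EF_r=2^{-r}$. There are at most $(r+1)^l$ vectors of active counts with sum $r$, which has two consequences.

- $F_r$ vanishes unless $\sum_{j\le l}N_j\ge r$, an event of probability at most $(r+1)^l2^{-r}$.
- $F_r\ge(r+1)^{-l}$ with probability at least $2^{-r}$, as one sees from the most likely vector of counts.

The first fact gives
$$\bar w\le o(1/n)+\sum_{r\le\min(m,\,2\log_2n)}(r+1)^l2^{-r}\min(h_r,1).$$
Thus some $r_0\le\min(m,2\log_2n)$ satisfies $y:=2^{-r_0}\min(h_{r_0},1)\succeq\bar w$. The second fact gives
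$$\mathbb E[w_1^2\mid\mathcal F]\succeq2^{-r}\min(h_r,1)^2\quad\text{for }r\le m,\ r=O(\log n). \tag{10}$$

If $r_0\le r\le r_1$, unimodality gives $\beta(r)\ge\beta(r_0)\beta(r_1)$. By (9) and the definition of $y$,
$$h_r\ge y\beta(r_1)2^r\quad\text{for }r_0\le r\le\max(r_0,r_1).$$
Take the largest $r$ in this range with $y\beta(r_1)2^r\le1$. It exists because $r_0$ qualifies. Either $r\ge r_1$ or $y\beta(r_1)2^r>1/2$. Hence the right side of (10) is at least
$$y^2\beta(r_1)^22^r\ge\min\{y^2\beta(r_1)^22^{r_1},\ y\beta(r_1)/2\}\succeq\bar w\Psi,$$
where we used $y\succeq\bar w\ge1/(4n)$. This proves (8).

*Step 2.* We now choose $r_1$. Put
$$z_s=\sum_r\beta(r)2^{(1-1/s)r},\qquad g(s)=\log_2(n^{1-s}z_s^s).$$
Let $s$ minimize $g$ on $[1,2]$, so that $2^{g(s)}=\Phi_{m_0}(\tilde\alpha)$. The tilted law $\beta(r)2^{(1-1/s)r}/z_s$ is binomial, with mean $\bar r\le\sqrt2\,m_0\alpha$. Differentiation gives $g'(s)=\log_2(z_s/n)+\bar r/s$.

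Let $r_1$ be a mode of the tilted law. Then $|r_1-\bar r|\le1$, and its tilted mass is at least $1/(4\bar r+2)$. Up to errors of order $\log\log n$,
$$\log_2\beta(r_1)=g(s)-(s-1)g'(s),\qquad\log_2\frac{\beta(r_1)^22^{r_1}}n=g(s)+(2-s)g'(s).$$
At a minimizer on $[1,2]$ we have $(s-1)g'(s)\le0\le(2-s)g'(s)$. Therefore $\Psi\succeq2^{g(s)}$. ∎

**Lemma 6.6.** *Let $m\ge1$ and $c_j=mp_j/(1+mp_j)$. Then*
$$1-U_m\le\Bigl(\frac{8\log(n+1)}{\sum_jc_j^2}\Bigr)^{1/2}.$$

*Proof.* Let $\varepsilon_{ij}=1$ if $X_{ij}$ and $x_j$ have the same first digit, and $\varepsilon_{ij}=-1$ otherwise. Fix $(i,j)$ and all other digits of the design. Write $\xi^\pm$ and $w^\pm$ for the values of $\xi_i$ and $w_i$ when $\varepsilon_{ij}=\pm1$.

Let $u_r$ be the probability that $r$ splits keep $\mathbf X_i$ with $\mathbf x$ when $\varepsilon_{ij}=-1$. Such sequences never use feature $j$. When $\varepsilon_{ij}=1$, one use of $j$ may be inserted at any position. Therefore
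$$\xi^+\ge2^m(u_m+mp_ju_{m-1})\ge(1+mp_j)\xi^-,$$
that is, $\xi^+-\xi^-\ge c_j\xi^+$. If $\Sigma=\sum_{k\ne i}\xi_k>0$, then
$$w^+-w^-=\frac{\Sigma(\xi^+-\xi^-)}{(\xi^++\Sigma)(\xi^-+\Sigma)}\ge c_jw^+(1-w^-)\ge c_jw_i(1-w_i).$$
The resulting inequality also holds when $\Sigma=0$, since then $w_i\in\{0,1\}$. Hence
$$\mathbb E[\varepsilon_{ij}w_i]\ge\tfrac12c_j\,\mathbb E[w_i(1-w_i)].$$
Multiply by $c_j$, sum over $i$ and $j$, and use $\sum_i\mathbb E[w_i(1-w_i)]=1-U_m$. This gives
$$\frac{1-U_m}2\sum_jc_j^2\le\mathbb E\max_i\Bigl(\sum_jc_j\varepsilon_{ij}\Bigr)_+\le\Bigl(2\log(n+1)\sum_jc_j^2\Bigr)^{1/2},$$
by the maximal inequality for sub-Gaussian variables. ∎

### 6.2. Proof of Proposition 3.1

Both forests have the form $\sum_iw_i(\mathbf X)Z_i$, with $w_i\ge0$ and $\sum_iw_i\le1$. The $w_i$ depend only on the digitwise sums modulo 2 of the test point $\mathbf X$ with $\mathbf X_1,\dots,\mathbf X_n$. Since $\mathbf X$ is uniform, this collection of sums is independent of any single $\mathbf X_i$. By Jensen's inequality,
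$$\mathbb E\Bigl(\sum_iw_i\delta(\mathbf X_i)\Bigr)^2\le\sum_i\mathbb E[w_i]\,\|\delta\|^2\le\|\delta\|^2 .$$
The prediction error is $\{\sum_iw_iZ_i^0-R\}+\sum_iw_i\delta(\mathbf X_i)-\delta$. The triangle inequality completes the proof. ∎

### 6.3. Proof of Theorem 3.2

Here the data are the screening half. Put $\bar\delta=n^{-1}\sum_i|\delta(\mathbf X_i)|$. By Assumption 2.2 and Markov's inequality, we can choose $\eta_n=o(1/\log n)$ with $\eta_n\ge n^{-1/2}$ and $\mathbb P(\bar\delta\le\eta_n)\to1$. Unless stated otherwise, bounds on random quantities below hold with probability tending to one.

Define
$$\phi_{ij}(u)=\mathbf 1\{X_{ij}\le u\}-u,\qquad\psi_i(z)=\mathbf 1\{Z_i\le z\}-\frac1n\sum_k\mathbf 1\{Z_k\le z\},$$
as elements of $L^2[0,1]$ and $L^2(\mathbb R)$. The identity $|y-y'|=\int(\mathbf 1\{y\le z\}-\mathbf 1\{y'\le z\})^2dz$ shows that a doubly centered distance matrix is $-2$ times a centered Gram matrix. Since $\sum_i\psi_i=0$, the V-statistic is
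$$V_j=\Bigl\|\frac2n\sum_i\phi_{ij}\otimes\psi_i\Bigr\|^2.$$
Let $V_j^0$ and $\psi_i^0$ be the versions with $Z^0$ in place of $Z$.

*Step 1: scores without source error.* For a unit vector $v\in\mathbb R^n$, put $Q_j(v)=\|\sum_iv_i\phi_{ij}\|^2$. Its mean is $1/6$. For each $u$, the sum $\sum_iv_i\phi_{ij}(u)$ is sub-Gaussian with variance proxy $1/4$. Jensen's inequality in $u$ then gives
$$\mathbb Ee^{Q_j(v)}\le\sqrt2. \tag{11}$$

Let $\hat\kappa=(3n^2)^{-1}\sum_{i,k}|Z_i^0-Z_k^0|$, which tends to $\kappa_0$. Since $\sum_i\|\psi^0_i\|^2=3n\hat\kappa/2$, the variable $nV_j^0/(6\hat\kappa)$ is a weighted average of values $Q_j(v)$. The vectors and weights in this average are determined by $Z^0$. Given $Z^0$, these variables are therefore i.i.d. over $j>l$, have mean $1/6$, and satisfy (11). Chebyshev's inequality and a union bound give
$$
\begin{gathered}
\sum_{j>l}V_j^0=\frac{\kappa_0d}n+o_P\Bigl(1+\frac dn\Bigr),\\
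\max_{j>l}V_j^0\le\frac{C\log(nd)}n,\qquad\sum_{j>l}(V_j^0)^2\le\frac{C(d+n)}{n^2}.
\end{gathered} \tag{12}
$$
For $j\le l$ we have $V_j^0\to\omega_j$, since the V-statistic is consistent under finite first moments (Székely et al., 2007, Theorem 2).

*Step 2: the effect of the source error.* Apply (11), independence over $j$, and a union bound over the at most $(ed/k)^k$ sets of each size $k$. For fixed $v$, with probability at least $1-e^{-3n}$,
$$\sum_{j\in I}Q_j(v)\le3n+3|I|\log(ed/|I|)\quad\text{for all nonempty }I\subseteq\{1,\dots,d\}.$$
A $1/4$-net of the sphere with at most $9^n$ points extends this to all unit vectors, at the cost of a factor 2.

Put $e_j=\|\frac2n\sum_i\phi_{ij}\otimes(\psi_i-\psi_i^0)\|^2$. Centering decreases a sum of squares, so $\sum_i\|\psi_i-\psi_i^0\|^2\le n\bar\delta$. Apply the uniform bound to the vector $(\psi_i(z)-\psi_i^0(z))_{i\le n}$ and integrate over $z$. We obtain
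$$\sum_{j\in I}e_j\le24\eta_n\{1+|I|\log(ed/|I|)/n\}.$$
Thus the $k$th largest $e_j$ is at most $24\eta_n\{1/k+\log(ed/k)/n\}$. Also, $e_j\le4\bar\delta$ by Cauchy–Schwarz. Consequently,
$$\sum_je_j\le C\eta_n(1+d/n),\qquad\max_je_j\le4\eta_n,\qquad\sum_je_j^2\le C\eta_n^2(1+d/n^2).$$

Now $|\sqrt{V_j}-\sqrt{V_j^0}|\le\sqrt{e_j}$. This gives $V_j\to\omega_j$ for $j\le l$. By Cauchy–Schwarz it also gives $\sum_j|V_j-V_j^0|=o_P(1+d/n)$. With (12), these statements prove (1). Finally, $p_j\le C\alpha V_j$ and $V_j\le2V_j^0+2e_j$ prove (2).

*Step 3: the unbiased estimator.* For a given $j$, let $A_{ik}=|X_{ij}-X_{kj}|$ and $D_{ik}=|Z_i-Z_k|$. Let $s_1,s_2,s_3$ be the averages over all indices of $A_{ik}D_{ik}$, $A_{ik}D_{i'k'}$ and $A_{ik}D_{ik'}$, respectively. Each lies between $0$ and $3\hat\kappa+2\bar\delta$. We have $V_j=s_1+s_2-2s_3$, while the unbiased estimator is
$$\widetilde V_j=\frac{n\,s_1}{n-3}+\frac{n^3s_2}{(n-1)(n-2)(n-3)}-\frac{2n^2s_3}{(n-2)(n-3)}.$$
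Hence $n(\widetilde V_j-V_j)=3s_1+6s_2-10s_3+O(1/n)$ uniformly in $j$. In particular $|\widetilde V_j-V_j|\le C/n$, which transfers (2) and the limits of the active scores.

Replacing $Z$ by $Z^0$ changes each of $s_1,s_2,s_3$ by at most $2\bar\delta$. For null $j$, each then tends to $\kappa_0$ in $L^1$, with a law that does not depend on $j$. It follows that
$$\sum_{j>l}(\widetilde V_j)_+=\frac1n\sum_{j>l}(nV_j^0-\kappa_0)_++o_P(1+d/n).$$

Take two distinct null features $j,k$. In $n^{-1/2}\sum_i\phi_{ij}\otimes\psi_i^0$, replacing empirical by population centering changes the sum by $o_P(1)$. The resulting summands for $j$ and $k$ are uncorrelated. By the central limit theorem in Hilbert space, $(nV_j^0,nV_k^0)$ converges in law to two independent copies of a nondegenerate variable $Q$ with mean $\kappa_0$.

Step 1 bounds the second moments of $nV_j^0$. Truncation and Chebyshev's inequality now show that the last display equals $\kappa d/n+o_P(1+d/n)$, where $\kappa=\mathbb E(Q-\kappa_0)_+>0$. ∎

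In the remaining proofs we may treat the weights as deterministic sequences satisfying (1) and (2), with $o(1)$ in place of $o_P(1)$. For every sequence $d$, they satisfy
$$\alpha\asymp\frac n{n+d},\qquad\frac{p_{\min}}\alpha\to\theta,\qquad p_*^2\le S=o(1/\log^2n). \tag{13}$$

### 6.4. Proof of Theorem 3.3

For $m=O(\log n)$, we have
$$(m+1)^{-l}\Lambda_{\sqrt2}^{2m}\le\Gamma_m\le(1+o(1))\Lambda_{\sqrt2}^{2m}. \tag{14}$$
The upper bound follows from Lemma 6.2, (13), and $\sum_{j\le l}\min(K_j,K_j')\le(L+L')/2$. For the lower bound, restrict to the event that $K$ and $K'$ have the same active counts. Then apply Cauchy–Schwarz over the at most $(m+1)^l$ possible values of those counts.

Put $m_1=\lfloor\log_2(n/\log^2n)\rfloor$. For $m\le m_1$ we have $1-\pi_m\le e^{-\log^2n}$. For all $m$ we have $\pi_m\le n2^{-m}$.

(i) If $2^m>2n$, then (4) gives $\mathcal R_m^C\ge\|R\|^2/4$. Otherwise, write $\mu=u\log n$. Lemmas 6.1 and 6.3, together with (14), give
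$$\mathcal R_m^C\ge n^{-\min\{au,\,1-b_2u\}-o(1)}$$
uniformly in $m$. They give a matching upper bound for $m\le m_1$. In both ranges of $m$, the values of $u$ asymptotically fill $[0,\alpha_\gamma/\log2]$. The maximum of $\min\{au,1-b_2u\}$ on this interval is $\rho_C$.

(ii) and (iii) Here $\alpha\to0$, so $\Gamma_{m_1}=n^{o(1)}$. Put $m_2=\lceil\log_2(n\log n)\rceil$. By (4), the risk is at least $B_{m_2}$ for $m\le m_2$. For $m>m_2$ it is at least $(1-o(1))\|R\|^2$, and $\|R\|^2\ge B_{m_2}$. Therefore
$$(1-o(1))B_{m_2}\le\mathcal R^C\le B_{m_1}+n^{-1+o(1)}.$$
At both depths, $mp_j=(1+o(1))\omega_j\tau_n$ for $j\le l$.

In case (ii), Lemma 6.1 gives $\log B_m=-(1+o(1))\omega_{\min}\tau_n$. The term $n^{-1+o(1)}$ is negligible because $\tau_n=o(\log n)$.

In case (iii), the active counts converge in total variation to $(J_j)_{j\le l}$. So $B_{m_1}$ and $B_{m_2}$ both tend to $\|R-\mathbb E\Pi_JR\|^2$. For $k\ne0$ we have $1-\mathbb P(J\ge k)\ge e^{-\tau\Omega}$. The limit is thus at least $e^{-2\tau\Omega}\operatorname{Var}R(\mathbf X)$, with equality when $\tau=0$. ∎

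### 6.5. Proof of Corollary 3.4

The upper bounds in Lemmas 6.1 and 6.3, applied to $f_s$ with uniform weights, give $\mathbb E\|\delta\|^2\le n_s^{-r_s+o(1)}$. Hence Assumption 2.2 holds. Proposition 3.1 and Theorem 3.3(i) prove the upper bound. They also prove the lower bound when $\lambda r_s>r(\theta)$.

It remains to show that $\inf_m\mathrm{MSE}_m^C\ge n_s^{-r_s-o_P(1)}$. For a function $h$, let $h^\perp$ be the sum of $\Delta_kh$ over those $k$ with $k_j\ge1$ for some null $j$. For such $k$ we have $\Delta_kR=0$, and (13) gives
$$\pi_m\lambda_k\le\min(n2^{-m},mp_*)\le1/2\quad\text{for all }m.$$
The conditional mean of the prediction error is $\pi_mT(R+\delta)-(R+\delta)$. Hence $\mathrm{MSE}_m^C\ge\|\delta^\perp\|^2/4$ for every $m$.

Let $h=(\mathbb E\delta)^\perp$. Apply the lower bound argument of Lemma 6.1 to $f_s$, along a null feature on which it depends. This gives $\|h\|^2\ge n_s^{-r_s-o(1)}$.

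Let $m_s$ be the source depth. By (5), deleting one source observation changes $\langle\hat f_s,h\rangle$ by
$$\mathbb E_K\Bigl[2^{-m_s}\,\Pi_Kh(\mathbf X_1)\,\frac{Y_1-\bar Y_K}{1+M_K}\Bigr],$$
where $\bar Y_K$ and $M_K$ refer to the source leaf containing $\mathbf X_1$. This has second moment at most $C\|h\|^2/n_s^2$. By the Efron–Stein inequality,
$$\|\delta^\perp\|\ge\frac{\langle\delta,h\rangle}{\|h\|}=\|h\|+O_P(n_s^{-1/2}).$$
Since $r_s<1$, the last term is negligible. ∎

### 6.6. Proof of Theorem 3.5

(i) Write $\mu=u\log n$. For bounded $u$, (2) gives $mp_*\to0$ and $m^2S=o(\log n)$. Also, $\tilde\alpha/\alpha\to1$ by (13). Define
$$\chi(u)=\max_{1\le s\le2}(s-1-b_su).$$
Uniformly for bounded $u$, we have $B_m=n^{-au+o(1)}$, while $\Phi_m(\alpha)$ and $\Phi_m(\tilde\alpha)$ both equal $n^{-\chi(u)+o(1)}$.

The function $\chi$ is continuous and nonincreasing. The unique solution of $\chi(u)=au$ is $u_*=\rho_K/a$. Lemma 6.4 at $m=\lfloor u_*\log n/\alpha\rfloor$ proves the upper bound.

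For the lower bound, fix $u_0\in(0,u_*)$ and put $m_0=\lfloor u_0\log n/\alpha\rfloor$. For $m\le m_0$ we have $\chi(u)-au\ge\chi(u_0)-au_0>0$. Lemma 6.4 then gives
$$\mathcal R_m^K\ge B_m/2\ge n^{-au_0-o(1)}.$$
For $m\ge m_0$, Lemma 6.5 and (6) give $\mathcal R_m^K\ge n^{-\chi(u_0)-o(1)}$. Let $u_0\uparrow u_*$.

(ii) Take $m=\lfloor c_0\min(\nu_n,\log n)/\alpha\rfloor$, with $c_0>0$ small. By (2), $mp_*\to0$ and $m^2S\le Cc_0^2\log n+o(1)$. The choice $s=2$ gives $\Phi_m(\alpha)\le e^\mu/n$. For small $c_0$, Lemmas 6.1 and 6.4 yield
$$\mathcal R_m^K\le Ce^{-mp_{\min}}+Cn^{-1/2}.$$
The claim follows from $p_{\min}/\alpha\to\theta$.

(iii) Now $\alpha\asymp n/d\to0$, and (2) gives $S\le C/d$. We divide the depths at $A\sqrt{d\log n}$, where $A$ is a large constant.

*Deep trees.* The null features with $p_j\ge1/(4d)$ have total weight at least $1/2$. By Cauchy–Schwarz, there are at least $1/(4S)\ge cd$ of them. For $m\ge A\sqrt{d\log n}$, it follows that
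$$\sum_jc_j^2\ge cd\min(m/d,1)^2\ge c\min(A^2\log n,\,d).$$
For large $A$, Lemma 6.6 gives $U_m\ge1/2$. By (6), $\mathcal R_m^K\ge c$.

*Shallower trees.* Let $m<A\sqrt{d\log n}$. Then $\mu\le C\nu_n$ and $mS\to0$. Fix $\mathbf x$, and let $W^{(i)}$ and $G^{(i)}_r$ be the quantities in (7) for observation $i$.

With probability at least $1-1/n$, every $W^{(i)}$ is at least $(1-\alpha)/2-\sqrt{S\log n}=1/2-o(1)$. Condition on null coordinates of the design for which this holds. Then (7) gives $G^{(i)}_{r+1}\ge G^{(i)}_r/3$ for $r<m$. Since $F_0=1$ and $0\le F_r\le1$,
$$1\le\frac{\xi_i}{2^mG^{(i)}_m}\le(1+3\alpha)^m\le e^{3\mu}.$$
Therefore $\sum_iw_i=1$ and
$$w_i\ge e^{-3\mu}\frac{G_m^{(i)}}{\sum_kG_m^{(k)}}.$$
The right side does not involve the active coordinates. Hence the conditional mean of $\max R-\sum_iw_iZ_i^0$ is at least
$$2\varrho:=e^{-3\mu}\{\max R-\mathbb ER(\mathbf X)\}.$$
At every $\mathbf x$ with $R(\mathbf x)\ge\max R-\varrho$, the conditional bias is thus at least $\varrho$ in absolute value. Since $R$ is a Lipschitz function of $l$ variables, these points have volume at least $c\varrho^l$. We conclude that $\mathcal R_m^K\ge c\varrho^{l+2}\ge ce^{-C\nu_n}$. ∎

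### 6.7. Proof of Proposition 4.1

Condition on all the data. By (2) and (13), $qS\le Cq\alpha\to0$. Any $q$ null features therefore have total weight at most $\sqrt{qS}\le1/2$. Until an active feature has been drawn, each draw is active with probability at most $2\alpha$.

It follows that the path to $\mathbf x$ meets an active candidate with probability at most $2qm\alpha$. If it meets none, its leaf also contains the point $\mathbf x^\circ$ obtained by setting the active coordinates to zero. Thus
$$|\hat R(\mathbf x)-\hat R(\mathbf x^\circ)|\le4Mqm\alpha\le CMqmn/d.$$
The variable $\hat R(\mathbf X^\circ)$ is independent of $R(\mathbf X)$, so their mean squared distance is at least $\operatorname{Var}R(\mathbf X)$. The triangle inequality completes the proof. ∎

## References

Amaratunga, D., Cabrera, J. and Lee, Y.-S. (2008). Enriched random forests. *Bioinformatics* 24, 2010–2014.

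Arnould, L., Boyer, C. and Scornet, E. (2023). Is interpolation benign for random forest regression? *AISTATS*. arXiv:2202.03688.

Biau, G. (2012). Analysis of a random forests model. *J. Mach. Learn. Res.* 13, 1063–1095.

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Breiman, L. (2001). Random forests. *Mach. Learn.* 45, 5–32.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* 24, 2613–2626.

Huo, X. and Székely, G. J. (2016). Fast computing for distance covariance. *Technometrics* 58, 435–447.

Iakovidis, I. and Arcozzi, N. (2024). Improved convergence rates for some kernel random forest algorithms. *Mathematics in Engineering* 6.

Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. *AISTATS*. arXiv:1805.02587.

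Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *J. Amer. Statist. Assoc.* 119, 525–537.

Li, C. and Paul, S. (2025). Transfer learning with distance covariance for random forest: Error bounds and an EHR application. arXiv:2510.10870.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *J. Amer. Statist. Assoc.* 107, 1129–1139.

Mei, T., Fan, Y. and Lv, J. (2024). Exogenous randomness empowering random forests. arXiv:2411.07554.

Scornet, E. (2016). Random forests and kernel methods. *IEEE Trans. Inform. Theory* 62, 1485–1500.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2769–2794.

Talagrand, M. (2003). *Spin Glasses: A Challenge for Mathematicians*. Springer.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

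Zavatone-Veth, J. A. and Pehlevan, C. (2024). Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769.
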